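# Many synapses but few steps: The exact limit of local learning for aligning weakly coupled linear cortices on correlated Gaussian odors

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortical responses to an odor delivered to either nostril are aligned. Liu, Qin, Murthy and Tu showed that, for uncorrelated odors, Hebbian learning on sparse inter-hemispheric connections produces this alignment nearly as well as stochastic gradient descent (SGD). Here we determine the best mean-square alignment that *any* local rule can reach when odors are correlated. We use the linear, weakly coupled form of their model, in which the learned synapses do not affect firing rates during training. Feedforward weights are dense and Gaussian. Odors are Gaussian of dimension $m\to\infty$, with a convergent spectrum and bounded condition number. A synapse may compute any function of its entire pre- and postsynaptic history.

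We prove an exact limiting formula for the optimum as a function of the number $K$ of synapses per neuron. It is a staircase: for $m^\ell\ll K\ll m^{\ell+1}$, the best local rule has the accuracy of $\ell$ steps of the conjugate gradient method. Hebb's rule is the first step, and it is optimal for $K\ll m^2$. If the limiting spectrum has infinite support, asymptotically perfect alignment needs superpolynomially many synapses, whereas the solution sought by SGD needs $m$. If groups of $s=o(m)$ synapses share their signals, each step costs a factor of order $m/s$.

## I. Introduction

The two olfactory cortices receive largely random projections from their own olfactory bulbs. Yet a cortical neuron is similarly tuned to odors arriving through either nostril [2].

Liu, Qin, Murthy and Tu [1] explained this by plasticity of sparse inter-hemispheric connections. For $m$ uncorrelated input channels, Hebb's rule reaches a squared alignment close to $K/(K+m)$ with $K$ synapses per neuron. The nonlocal SGD rule saved only a modest constant factor in $K$ in their simulations. They asked what happens for correlated inputs, and called for further comparison of local and global rules on harder problems.

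It has long been known that correlations hurt Hebb's rule and that a nonlocal pseudo-inverse rule avoids the damage [3]. But the failure of one rule says little about locality. A synapse could have hidden states, sliding thresholds or nonlinearities adapted to the environment. Baldi and Sadowski [4] developed a general framework for local rules and discussed their limits, especially in deep layers that receive no information about the target. In bilateral alignment every synapse sees the target. It lacks only the activity at the other synapses. We ask how much wiring is needed to make up for this.

We answer the question in the linear, weakly coupled model of [1], for dense Gaussian feedforward weights and high-dimensional Gaussian odors with a convergent spectrum and bounded condition number. Section II defines the model and the class of rules. Section III presents three findings:

1. The optimum over all local rules is given by an explicit series. The formula of [1] is, to leading order, its first term for uncorrelated odors. The $\ell$-th term requires of order $m^\ell$ synapses and is worth the $\ell$-th step of the conjugate gradient method.
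2. No local rule asymptotically improves on Hebb's rule with $o(m^2)$ synapses. Beyond that, an optimal rule multiplies the Hebbian weight by a polynomial in the variance of the presynaptic neuron.
3. The required connection density still scales inversely with cortical size. Its ratio to the density required by least squares, however, can grow as an arbitrarily high power of $m$.

The closest mathematical precedents are in statistics. Random-feature regression has a staircase at integer powers of the dimension [5]. There the steps count the polynomial degree of the target, while here the target is linear and the steps arise from locality. Kong and Valiant [6] combined polynomial approximation with unbiased estimates of powers of a covariance, and our optimal rule uses the same idea. Groups of synapses also resemble workers whose sketched least-squares solutions are averaged. The bias of such estimators, and its reduction, are studied in [7–10]. Our main contribution is a bound on every rule, with matching constants, that holds down to groups of a single synapse.

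## II. Model setup and local learning rules

An odor evokes the same bulb response $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^m$ on both sides. Each cortex has $n$ neurons. Fix a neuron on side B with feedforward weight vector $w$. It receives synapses from $K=n\rho_{\rm G}$ distinct neurons on side A, with feedforward vectors $v_1,\dots,v_K$. All these vectors are independent and $\mathcal N(0,I_m)$.

In the linear, weakly coupled regime of [1], the ipsilateral and contralateral responses are

$$
r^{\rm ip}=w\cdot x,\qquad r^{\rm ct}=y\cdot x,\qquad y=\sum_{j=1}^K G_jv_j, \tag{1}
$$

where $G_j$ are the learned weights. During training, independent odors $x_1,x_2,\dots$ reach both nostrils. Weak coupling means that the rates are then $w\cdot x_t$ and $v_j\cdot x_t$, whatever the values of $G_j$.

We measure alignment by the mean-square form of the cosine similarity, as in the calculations of [1]:

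$$
a=\frac{\mathbb E[r^{\rm ip}r^{\rm ct}]}{\sqrt{\mathbb E[(r^{\rm ip})^2]\,\mathbb E[(r^{\rm ct})^2]}}. \tag{2}
$$

The average is over the wiring, the training and a fresh test odor.

**Assumption S.** We normalize $\operatorname{tr}\Sigma=m$. The eigenvalues of $\Sigma$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and their empirical distribution converges to a law $\nu$ as $m\to\infty$.

We write $\tau_j=\int\lambda^j\,d\nu$, and let $d\le\infty$ be the number of points in the support of $\nu$. Uncorrelated odors have $d=1$.

To allow for interactions on a dendritic branch, we divide the $K$ synapses in advance into $K/s$ compartments of $s$ synapses each.

**Definition.** A rule is *$s$-local* if the final weights of each compartment are measurable functions of:

- the postsynaptic history $(w\cdot x_t)_{t\ge1}$;
- the histories $(v_j\cdot x_t)_{t\ge1}$ of its own $s$ presynaptic partners;
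- a random seed, possibly shared, that is independent of the wiring and the odors.

The functions may depend on the compartment and on $m$, $K$ and $\Sigma$. We require only that the weights have finite fourth moments.

There is no limit on memory, computation or training time. The case $s=1$ is locality in the sense of [1], and it includes Hebb's rule. The SGD rule uses the summed current of all synapses, so it has $s=K$.

Let $a_{\rm loc}$ be the supremum of $a$ over $s$-local rules. Put $\langle u,u'\rangle=u^\top\Sigma u'$ and $\|u\|^2=\langle u,u\rangle$. Since a constant multiple of a local rule is local,

$$
1-a_{\rm loc}^2=\inf_{s\text{-local rules}}\frac1m\,\mathbb E\|w-y\|^2. \tag{3}
$$

## III. Results

### A. The best local rule climbs a staircase: one conjugate gradient step per factor of $m/s$

For $0\le\ell\le d$, define

$$
\varepsilon_\ell=\min\Big\{\int q(\lambda)^2\lambda\,d\nu:\ \deg q\le\ell,\ q(0)=1\Big\}.
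$$

This is the limiting relative error after $\ell$ steps of the conjugate gradient method [11] on the loss $\|w-y\|^2$, started from $y=0$. The gains $\omega_\ell=\varepsilon_{\ell-1}-\varepsilon_\ell$ are positive for $1\le \ell\le d$ and sum to one. They will be the heights of the steps.

The positions of the steps involve two more sequences. The first is

$$
h_\ell=\min\Big\{\int q(\lambda)^2\lambda\,d\nu:\ q\text{ monic of degree }\ell,\ q(0)=0\Big\}.
$$

For the second, let $\Gamma_1,\Gamma_2,\dots$ be independent centered Gaussian symmetric $s\times s$ matrices with $\mathbb E\,\Gamma_{ij}\Gamma_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. Summing over permutations $\sigma$ of $1,\dots,r$, set

$$
N_r=\sum_\sigma\mathbb E\operatorname{tr}\big(\Gamma_1\cdots\Gamma_r\,\Gamma_{\sigma(1)}\cdots\Gamma_{\sigma(r)}\big).
$$

Thus $N_0=s$ and $N_1=s(s+1)$. In general $N_r\asymp s^{r+1}$, and $N_r=2^rr!$ when $s=1$.

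**Theorem 1.** *In the model of Section II, under Assumption S, let $m\to\infty$ with $s=o(m)$. Then, uniformly over all positive multiples $K$ of $s$,*

$$
a_{\rm loc}^2=\sum_{\ell=1}^{d}\omega_\ell\,\frac{K}{K+K_\ell}+o(1),
\qquad
K_\ell=\frac{s\,(m\tau_2)^\ell}{h_\ell\,N_{\ell-1}}. \tag{4}
$$

*For each fixed $\ell$ we have $K_\ell\asymp m\,(m/s)^{\ell-1}$.*

For uncorrelated odors the series has one term, $K/(K+m)$. For correlated odors the terms turn on at widely separated scales. When $K_\ell\ll K\ll K_{\ell+1}$, the error $1-a_{\rm loc}^2$ tends to $\varepsilon_\ell$.

To see where the staircase comes from, take $s=1$. All that a synapse can learn about its presynaptic partner is contained in two numbers: the covariance $b_j=v_j^\top\Sigma w$ and the variance $C_j=v_j^\top\Sigma v_j$. Averaging over the partner gives

$$
\mathbb E[b_jv_j\mid w]=\Sigma w,\qquad
\mathbb E[b_j(C_j-m)v_j\mid w]=2\Sigma^2w.
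$$

Hebb's rule therefore points toward $\Sigma w$ rather than $w$. Polynomials in $C_j$ add the directions $\Sigma^2w,\Sigma^3w,\dots$, which are the directions explored by the conjugate gradient method. But $C_j-m$ has variance of order $m$, so each new direction is $m$ times noisier than the last.

Appendix B proves that no rule can do better. Appendix C constructs rules that attain the bound.

### B. Hebb's rule is optimal below $m^2$ synapses, and presynaptic variance takes it further

The Hebbian solution of [1] is $G_j\propto b_j$. Using $\mathbb E[vv^\top\Sigma vv^\top]=mI+2\Sigma$, its alignment is

$$
a_{\rm H}^2=\frac{K(\operatorname{tr}\Sigma^2)^2}{m\,[(K+1)\operatorname{tr}\Sigma^3+m\operatorname{tr}\Sigma^2]}
=\omega_1\frac{K}{K+K_1}+o(1), \tag{5}
$$

because $\omega_1=\tau_2^2/\tau_3$ and $K_1=m\tau_2/\tau_3$. This is the first term of Eq. (4), which gives the following.

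**Corollary 2.** *Under the assumptions of Theorem 1, if $K=o(m^2/s)$ then $a_{\rm loc}^2-a_{\rm H}^2\to0$. If $d\ge2$, this condition is also necessary, and $a_{\rm H}^2\le\tau_2^2/\tau_3+o(1)$ stays below one for every $K$.*

For $s=1$, the second step is attained by a rule of the form

$$
G_j\propto b_j\,[\,1-\vartheta\,(C_j-m)\,],
$$

with a constant $\vartheta$ determined by $\nu$ and $K/K_2$. This is Hebb's rule with a gain set by the long-term variance of presynaptic activity. The $\ell$-th step uses a gain that is a polynomial of degree $\ell-1$ in $C_j$.

### C. Global vs local learning: the inverse scaling survives, but the gap can be any power of $m$

When $K\ge m$, the vectors $v_j$ span $\mathbb R^m$. The least-squares solution sought by SGD then has $a=1$ for every spectrum. Compare this with the smallest density $\rho_{\rm G}^\star$ at which $a_{\rm loc}$ reaches a fixed level $a^\star$.

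**Corollary 3.** *Under the assumptions of Theorem 1, and with $n$ large enough to supply the synapses, the following hold.*

*(a) If $\varepsilon=1-a^{\star2}$ satisfies $\varepsilon_\ell<\varepsilon<\varepsilon_{\ell-1}$, then*

$$
n\rho_{\rm G}^\star=(1+o(1))\,\frac{\varepsilon_{\ell-1}-\varepsilon}{\varepsilon-\varepsilon_\ell}\,K_\ell. \tag{6}
$$

*(b) If $d=\infty$, then $a_{\rm loc}\to1$ if and only if $\ln(K/s)/\ln(m/s)\to\infty$. For $s=1$, this means that $K$ grows faster than every power of $m$.*

*(c) For every $\ell$ and every $\eta>0$, there is a spectrum $\nu$ for which $\limsup a_{\rm loc}\le\eta$ whenever $s=1$ and $K\le m^\ell$.*

Equation (6) extends the inverse scaling law of [1], since its right side does not depend on $n$. However, the exponent of $m$ is now the number of conjugate gradient steps needed to reach $a^\star$.

As an illustration, take $m=3700$, the number of glomeruli used in [1], and $s=1$. Let $\nu$ have density proportional to $\lambda^{-2}$ over a hundredfold range, so that eigenvalues fall off roughly as the inverse of their rank. The table evaluates the limiting formula at this finite $m$. It is not a simulation.

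| Step $\ell$ | Midpoint $K_\ell$ | Plateau $\sqrt{1-\varepsilon_\ell}$ |
|---|---|---|
| 1 (Hebb) | $3.4\times10^2$ | 0.65 |
| 2 | $1.1\times10^5$ | 0.79 |
| 3 | $1.8\times10^7$ | 0.86 |

At $K=10^4$ the formula gives $0.64$ for Hebb's rule and $0.65$ for the best local rule, while least squares gives $1$.

A bound of the same kind holds when the odors drive the neurons nonlinearly.

**Corollary 4.** *Keep the assumptions of Theorem 1, but let the rates be $\phi(w\cdot x/\sqrt m)$ and $\phi(v_j\cdot x/\sqrt m)$ for a fixed nonzero Lipschitz function $\phi$. Let $r^{\rm ct}=\sum_jG_j\phi(v_j\cdot x/\sqrt m)$. Then every $s$-local rule satisfies*

$$
1-a^2\ \ge\ \frac{(\mathbb E[z\phi(z)])^2}{\mathbb E[\phi(z)^2]}\sum_{\ell=1}^d\omega_\ell\frac{K_\ell}{K+K_\ell}-o(1),
\qquad z\sim\mathcal N(0,1).
$$

The prefactor is positive for the tanh neurons of [1] at any input strength.

## IV. Discussion

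Theorem 1 explains why Hebb's rule and SGD perform similarly in [1]. For uncorrelated odors the conjugate gradient method finishes in one step, and Hebb's rule takes that step. For correlated odors, more elaborate machinery inside a synapse can supply later steps only at the price of a factor of order $m$ in wiring for each.

Within the model, a circuit with $o(m^2)$ synapses per neuron that exceeds the Hebbian ceiling must use signals from more than one synapse. One way is to compare the summed dendritic current with somatic activity, as in the rule of Urbanczik and Senn [12]. Alternatively, the ceiling can be raised by decorrelating the input, an operation observed in the zebrafish olfactory bulb [13]. Hebbian learning itself has a measurable signature: the mean contralateral tuning is proportional to $\Sigma w$, so it overweights the odor modes of high variance.

The result has several limitations.

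- Weak coupling is essential. A synapse that can measure the neuron's total inter-hemispheric current can run SGD.
- Other neuron-wide interactions, such as normalization of the summed weights, lie outside the class, as do recurrent connections.
- We treat dense Gaussian feedforward weights. Rows with a general Gaussian covariance $\Omega$ reduce to our case on replacing $\Sigma$ by $\Omega^{1/2}\Sigma\Omega^{1/2}$. The sparse feedforward weights also considered in [1] are not covered.
- The optimal rules use only second moments, so they attain Eq. (4) for every centered odor distribution with covariance $\Sigma$. The impossibility half uses Gaussian odors. A rule tailored to a particular non-Gaussian ensemble might do better.

---

# Supplementary materials

## Appendix A: Preliminaries

### 1. Notation and Gaussian estimates

By rotation invariance, take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. Write $|\cdot|$ for the Euclidean norm and $\delta=s/m\to0$.

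For one compartment, let $V\in\mathbb R^{m\times s}$ have the presynaptic vectors as its columns, and denote its rows by $\xi_k^\top$. Put

$$
f=\Sigma w,\qquad b=V^\top f,\qquad C=V^\top\Sigma V,
$$

$$
Z=C-mI=\sum_{k=1}^m\zeta_k,\qquad \zeta_k=\lambda_k(\xi_k\xi_k^\top-I).
$$

Constants $c$ may depend on $\lambda_\pm$ and on fixed integers. They never depend on $m$, $s$, $w$ or the rule. For a random matrix or vector, $Y=O(t)$ means that for each fixed $p$ we have $\mathbb E\|Y\|_{\rm op}^p\le c\,t^p$ for all large $m$. By Hölder's inequality, such bounds multiply.

We use three standard facts. Let $Y$ be a standard Gaussian $m'\times s$ matrix with $m'\le m$.

- **(G1)** $Y=O(\sqrt m)$. For a deterministic symmetric $A$ of bounded norm, $Y^\top AY=(\operatorname{tr}A)I+O(\sqrt{ms})$. This follows from Bernstein's inequality and a $1/4$-net of the unit sphere of $\mathbb R^s$ [14, Chs. 2 and 4].
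- **(G2)** If $m'\ge cm$, then $(Y^\top Y)^{-1}=O(1/m)$. Indeed, for $m'-s\ge4$ and $t\ge1$, the norm of the pseudo-inverse of $Y$ exceeds $et\sqrt{m'}/(m'-s+1)$ with probability at most $t^{-(m'-s+1)}$ [15, Prop. 10.4].
- **(G3)** A polynomial $F$ of degree $q$ in Gaussian variables satisfies $\|F\|_{L^4}\le3^{q/2}\|F\|_{L^2}$ [16, Ch. 5].

In particular, $C=m(I+O(\sqrt\delta))$ and $C^{-1}=m^{-1}(I+O(\sqrt\delta))$.

### 2. Only covariances matter

Condition on $w,v_1,\dots,v_K$. The history seen by a compartment is then an i.i.d. centered Gaussian sequence, whose covariance is determined by $(\|w\|^2,b,C)$. The conditional mean of the compartment's weight vector is therefore a function of these quantities.

By Jensen's inequality, replacing all weights by their conditional means does not increase $\mathbb E\|w-y\|^2$. For lower bounds on the error we may thus fix $w$ and assume

$$
y=\sum_{\alpha=1}^{K/s}V_\alpha\,g_\alpha(b_\alpha,C_\alpha), \tag{A1}
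$$

with deterministic functions $g_\alpha$ taking values in $\mathbb R^s$. The terms are independent given $w$. Define

$$
[g]^2=\mathbb E\big[g^\top Cg\mid w\big]=\mathbb E\big[\|Vg\|^2\mid w\big].
$$

The fourth-moment condition gives $[g_\alpha]<\infty$ for almost every $w$.

### 3. An integration by parts identity

For a function of $(b,C)$, let $D_{ij}$ be the derivative with respect to $C$ in the direction $E_{ij}+E_{ji}$, where $E_{ij}$ is a matrix unit. Regard $D=(D_{ij})$ as a matrix of operators, so that $(Dg)_i=\sum_jD_{ij}g_j$.

The chain rule gives

$$
\frac{\partial}{\partial V_{kj}}=f_k\frac{\partial}{\partial b_j}+\lambda_k\sum_iV_{ki}D_{ij}.
$$

Let $g$ be smooth, with $g$ and its derivatives polynomially bounded. For fixed $w$ and $z\in\mathbb R^m$, Gaussian integration by parts yields

$$
\mathbb E[z^\top Vg]=(z^\top f)\,\mathbb E[\operatorname{div}_bg]+\mathbb E[(\Sigma z)^\top V\,Dg]. \tag{A2}
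$$

### 4. The constants in Theorem 1

Let $(\cdot,\cdot)$ be the inner product of $L^2(\lambda\,d\nu)$. For $\ell\le d$, the functions $\lambda,\dots,\lambda^\ell$ are linearly independent. Let $\pi_1,\dots,\pi_\ell$ be their Gram–Schmidt orthonormalization. Then

$$
\omega_\ell=(\pi_\ell,1)^2,\qquad h_\ell=(\pi_\ell,\lambda^\ell)^2>0,
$$

and $\pi_\ell$ has leading coefficient $h_\ell^{-1/2}$.

If $\omega_\ell$ were zero, $\pi_\ell$ would be orthogonal to every polynomial of degree below $\ell$. This is impossible because $(\pi_\ell,\pi_\ell/\lambda)>0$.

If $d$ is finite, then $\varepsilon_d=0$. Otherwise the choice $q=(1-\lambda/\lambda_+)^\ell$ shows that $\varepsilon_\ell\to0$. In both cases $\sum_\ell\omega_\ell=\varepsilon_0=1$.

Each term of $N_r$ is nonnegative by Wick's formula. By Cauchy–Schwarz it is at most $\mathbb E\|\Gamma_1\cdots\Gamma_r\|_F^2=s(s+1)^r$, with equality for the order-reversing permutation. Hence

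$$
s(s+1)^r\le N_r\le r!\,s(s+1)^r,\qquad s/K_\ell\asymp\delta^\ell. \tag{A3}
$$

Finally, let $Y_1,\dots,Y_r$ be independent centered symmetric matrices, where the entries of $Y_i$ have $t_i$ times the covariance of those of $\Gamma_1$. Then

$$
\mathbb E\Big\|\sum_\sigma Y_{\sigma(1)}\cdots Y_{\sigma(r)}\Big\|_F^2=r!\,N_r\,t_1\cdots t_r, \tag{A4}
$$

because the left side depends only on these covariances. The matrices $\zeta_k$ have this form, with $t_k=\lambda_k^2$.

## Appendix B: No local rule exceeds the staircase

Throughout this appendix, $w\ne0$ is fixed and expectations are conditional on it. The $o(1)$ terms in Lemmas 6 and 7 are uniform in $w$ and $g$.

Equation (A2) expresses the mean output of a compartment through high derivatives of $g$. We bound these derivatives by moving each one onto a different independent block of rows of $V$. Averaging the scores of independent summands goes back to Stam [17]. Bounding a score through a vector field follows the approach of [18].

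### 1. The score of one block

Fix an integer $R$. Sort the eigenvalues and deal their indices in turn into $R$ blocks. Each block $B$ has $m/R+O(1)$ elements, and

$$
t_B:=\sum_{k\in B}\lambda_k^2=(1+o(1))\,m\tau_2/R.
$$

Put $Z_B=\sum_{k\in B}\zeta_k$. By (G1), $Z_B=O(\sqrt{ms})$.

**Lemma 5.** *For large $m$ there is a symmetric matrix $S_B$, depending only on $w$ and the rows in $B$, with the following properties. For every smooth compactly supported $F(b,C)$,*

$$
\mathbb E[D_{ij}F\mid\text{rows outside }B]=\mathbb E[F\,(S_B)_{ij}\mid\text{rows outside }B].
$$

*Moreover $S_B=Z_B/t_B+O(\delta)$, and so $S_B=O(\sqrt\delta)$.*

*Proof.* Let $Y$, $\Lambda$ and $f_B$ be the restrictions of $V$, $\Sigma$ and $f$ to $B$. Let $\Pi$ be the Euclidean projection onto $f_B^\perp$. Set

$$
A=\Lambda\Pi\Lambda,\qquad Q=Y^\top AY,\qquad Q'=Y^\top\Lambda\Pi AY.
$$

The positive semidefinite matrix $A$ has at least $|B|-1$ eigenvalues that are at least $\lambda_-^2$, and $\operatorname{tr}A=t_B+O(1)$. So (G1) and (G2) give

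$$
Q^{-1}=O(1/m),\qquad Q^{-1}=t_B^{-1}\big(I+O(\sqrt\delta)\big),\qquad Q'=O(m).
$$

Take $H=(E_{ij}+E_{ji})/2$ and consider the vector field

$$
\Xi(Y)=\Pi\Lambda YQ^{-1}H.
$$

Along this field, $b$ changes at rate $\Xi^\top f_B=0$, and $C$ changes at rate $Y^\top\Lambda\Xi+\Xi^\top\Lambda Y=2H$. The derivative of $F$ along $\Xi$ is therefore $D_{ij}F$. Gaussian integration by parts in $Y$ gives

$$
\mathbb E_Y[D_{ij}F]=\mathbb E_Y\big[F\,\big(\operatorname{tr}(Y^\top\Xi)-\operatorname{div}\Xi\big)\big].
$$

To justify this near singular $Q$, replace $Q^{-1}$ by $(Q+\eta I)^{-1}$ and let $\eta\downarrow0$. The moments of $Q^{-1}$ provide domination.

The differential of the field is

$$
d\Xi=\Pi\Lambda\,dY\,Q^{-1}H-\Pi\Lambda YQ^{-1}\big(dY^\top AY+Y^\top A\,dY\big)Q^{-1}H.
$$

The linear maps $dY\mapsto M_1\,dY\,M_2$ and $dY\mapsto M_1\,dY^\top M_2$ have traces $\operatorname{tr}M_1\operatorname{tr}M_2$ and $\operatorname{tr}(M_1^\top M_2)$, respectively. Hence

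$$
\operatorname{div}\Xi=\big[\operatorname{tr}(\Pi\Lambda)-\operatorname{tr}(Q^{-1}Q')\big]\operatorname{tr}(Q^{-1}H)-\operatorname{tr}(Q^{-1}Q'Q^{-1}H).
$$

The identity in the lemma thus holds with $S_B$ equal to the symmetric part of

$$
\big[\,Y^\top\Pi\Lambda Y-\operatorname{tr}(\Pi\Lambda)I+Q^{-1}Q'+\operatorname{tr}(Q^{-1}Q')I\,\big]\,Q^{-1}.
$$

Since $I-\Pi$ has rank at most one, the first two terms in the bracket equal $Z_B+O(s)$. The last two are $O(s)$. Multiplying by $Q^{-1}$ gives $Z_B/t_B+O(\delta)$. ∎

### 2. Bounds on high derivatives

**Lemma 6.** *Fix $r\ge0$. For every smooth compactly supported $g$ and every $z\in\mathbb R^m$,*

$$
\big|\mathbb E[z^\top VD^rg]\big|\le c\,\delta^{(r+1)/2}\,|z|\,[g], \tag{B1}
$$

$$
\big|\mathbb E[b^\top D^rg]\big|\le(1+o(1))\,|f|\,\sqrt{\frac{N_r}{m\,(m\tau_2)^r}}\;[g]. \tag{B2}
$$

*Proof.* For any random vector $\psi$, Cauchy–Schwarz gives

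$$
|\mathbb E[\psi^\top g]|\le\big(\mathbb E[\psi^\top C^{-1}\psi]\big)^{1/2}\,[g]. \tag{B3}
$$

For (B1), take $R=r+1$ and write $z^\top V=\sum_Bz_B^\top V_B$. For the term indexed by $B$, apply Lemma 5 once in each of the other blocks $B_1,\dots,B_r$:

$$
\mathbb E[z_B^\top V_BD^rg]=\mathbb E[z_B^\top V_B\,S_{B_1}\cdots S_{B_r}\,g].
$$

At each application, the other random factors do not depend on the block being integrated. The vector multiplying $g$ is $O(\delta^{r/2}\sqrt s\,|z|)$, and $C^{-1}=O(1/m)$. So (B3) gives (B1).

For (B2), take any fixed $R>r$. Multiplication by $b$ commutes with $D$, so the same argument gives

$$
\mathbb E[b^\top D^rg]=\mathbb E[b^\top\bar S\,g].
$$

Here $\bar S$ is the average of $S_{B_1}\cdots S_{B_r}$ over the $(R)_r=R!/(R-r)!$ ordered tuples of distinct blocks.

We next decouple $\bar S$ from $b$. Let $\hat f=f/|f|$, let $\gamma\sim\mathcal N(0,I_s)$ be independent of $V$, and set

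$$
V'=V+\hat f\,(\gamma-V^\top\hat f)^\top.
$$

Then $V'$ is standard Gaussian and independent of $b$. Let $Z_B'$ be $Z_B$ computed from $V'$. The difference $Z_B'-Z_B$ is a sum of three outer products of vectors of size $O(\sqrt s)$, so it is $O(s)$. Consequently

$$
\bar S=\bar Z+O(\delta^{(r+1)/2}),
$$

where $\bar Z=O(\delta^{r/2})$ is the same average of products formed from the matrices $Z_B'/t_B$.

Products over different sets of blocks are orthogonal, because the $Z_B'$ are independent and centered. By (A4) and $b\sim\mathcal N(0,|f|^2I_s)$,

$$
\mathbb E|\bar Z^\top b|^2=|f|^2\,\mathbb E\|\bar Z\|_F^2=(1+o(1))\,|f|^2\,\frac{R^r}{(R)_r}\,\frac{N_r}{(m\tau_2)^r}.
$$

By (A3), this is of order $|f|^2s\delta^r$. Replacing $\bar Z$ by $\bar S$, and inserting $mC^{-1}=I+O(\sqrt\delta)$, changes it by at most $c|f|^2s\delta^{r+1/2}$.

Now (B3), with $\psi=\bar S^\top b$, gives (B2) with an extra factor $\sqrt{R^r/(R)_r}$. Since $R$ is arbitrary and this factor tends to one, (B2) follows. ∎

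### 3. The mean output of a compartment

**Lemma 7.** *Fix $\ell\ge1$, and suppose $\langle u,\Sigma^kw\rangle=0$ for $1\le k<\ell$. Let $g$ be measurable with $[g]<\infty$, and put $\mu=\mathbb E[Vg]$. Then $\|\mu\|\le c\sqrt\delta\,[g]$, and*

$$
|\langle u,\mu\rangle|\le\left[(1+o(1))\frac{|\langle u,\Sigma^\ell w\rangle|}{|f|}\sqrt{\frac{N_{\ell-1}}{m\,(m\tau_2)^{\ell-1}}}+c\,\delta^{(\ell+1)/2}\|u\|\right][g]. \tag{B4}
$$

*Proof.* Smooth compactly supported functions are dense in the norm $[\cdot]$. To see this, truncate $g$, and then approximate it in $L^2$ of the law of $(b,C)$ weighted by $\|C\|_{\rm op}$. Since $\|\mu\|\le[g]$, we may assume that $g$ is smooth and compactly supported.

The first claim is (B1) with $r=0$ and $z=\Sigma\mu$.

For the second, start from $\langle u,\mu\rangle=\mathbb E[(\Sigma u)^\top Vg]$. Apply (A2) successively with $z=\Sigma^ku$ for $k=1,\dots,\ell-1$. Each time the first term vanishes, because $z^\top f=\langle u,\Sigma^kw\rangle=0$. Thus

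$$
\langle u,\mu\rangle=\mathbb E[(\Sigma^\ell u)^\top VD^{\ell-1}g].
$$

Let $z$ now be the Euclidean projection of $\Sigma^\ell u$ onto $f^\perp$. Splitting off the component along $f$ and applying (A2) once more gives

$$
\langle u,\mu\rangle=\frac{\langle u,\Sigma^\ell w\rangle}{|f|^2}\,\mathbb E[b^\top D^{\ell-1}g]+\mathbb E[(\Sigma z)^\top VD^\ell g].
$$

Use (B2) for the first term. Use (B1) and $|\Sigma z|\le c\|u\|$ for the second. ∎

### 4. The lower bound on the error

**Proposition 8.** *Fix $1\le\ell\le d$, and suppose $K/K_\ell\to\kappa<\infty$. With probability tending to one over $w$, every output of the form (A1) with all $[g_\alpha]<\infty$ satisfies*

$$
\frac1m\,\mathbb E\big[\|w-y\|^2\mid w\big]\ge\varepsilon_\ell+\frac{\omega_\ell}{1+\kappa}-o(1).
$$

*Proof.* For each fixed $j$, Chebyshev's inequality gives $m^{-1}w^\top\Sigma^jw\to\tau_j$ in probability. We work on events of probability tending to one on which these errors are $o(1)$ for all $j\le2\ell+1$.

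Let $e_1,\dots,e_\ell$ be the Gram–Schmidt orthonormalization of $\Sigma w,\dots,\Sigma^\ell w$ in $\langle\cdot,\cdot\rangle$. Let $w_\perp$ be the component of $w$ orthogonal to them. By Appendix A.4,

$$
\frac{\|w_\perp\|^2}{m}\to\varepsilon_\ell,\qquad
\frac{\langle w,e_\ell\rangle^2}{m}\to\omega_\ell,\qquad
\frac{\langle e_\ell,\Sigma^\ell w\rangle^2}{m}\to h_\ell,\qquad
\frac{|f|^2}{m}\to\tau_2.
$$

Choose the test vector

$$
u=w_\perp+\theta\,\langle w,e_\ell\rangle\,e_\ell,\qquad\theta=\frac1{1+\kappa}.
$$

It satisfies the hypothesis of Lemma 7. Let $L$ denote the bracket in (B4) for this $u$. Since $\|u\|^2\le cm$ and $s/K_\ell\asymp\delta^\ell$, the second term of the bracket is negligible. The definition of $K_\ell$ then gives

$$
L^2=\frac{ms}{K_\ell}\,\big(\theta^2\omega_\ell+o(1)\big).
$$

Put $\mu_\alpha=\mathbb E[V_\alpha g_\alpha]$. We use independence of the compartments, the inequality $\|u'\|^2\ge2\langle u',u\rangle-\|u\|^2$, and Lemma 7:

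$$
\begin{aligned}
\mathbb E\|w-y\|^2
&=\Big\|w-\sum_\alpha\mu_\alpha\Big\|^2+\sum_\alpha\big([g_\alpha]^2-\|\mu_\alpha\|^2\big)\\
&\ge2\langle w,u\rangle-\|u\|^2+\sum_\alpha\big((1-c\delta)[g_\alpha]^2-2L[g_\alpha]\big)\\
&\ge\|w_\perp\|^2+(2\theta-\theta^2)\langle w,e_\ell\rangle^2-\frac Ks\,\frac{L^2}{1-c\delta}.
\end{aligned}
$$

After division by $m$, the last line tends to

$$
\varepsilon_\ell+\omega_\ell\,[\,2\theta-(1+\kappa)\theta^2\,]=\varepsilon_\ell+\frac{\omega_\ell}{1+\kappa}.\qquad∎
$$

## Appendix C: Local rules that attain the staircase

### 1. A rule for each power of $\Sigma$

We use matrix versions of the Appell polynomials [19]. On matrix-valued polynomials of degree at most $r$ in the entries of a symmetric matrix $M$, define

$$
(U_kF)(M)=F(M+\zeta_k),\qquad T_k=\mathbb E\,U_k.
$$

These operators commute. Since $\zeta_k$ is centered, $T_k-1$ lowers the degree by at least two. Hence $T_k^{-1}=\sum_{j=0}^r(1-T_k)^j$.

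Let $F_r(M)=M^r$ and $P_r=\big(\prod_kT_k^{-1}\big)F_r$. By construction,

$$
\mathbb E\,P_r(M+Z)=M^r\quad\text{for all symmetric }M. \tag{C1}
$$

For example, $P_0=I$, $P_1(Z)=Z$ and $P_2(Z)=Z^2-(s+1)(\operatorname{tr}\Sigma^2)I$.

**Lemma 9.** *For each fixed $r\ge0$,*

$$
\mathbb E[VP_r(Z)b\mid w]=N_r\,\Sigma^{r+1}w, \tag{C2}
$$

$$
\mathbb E\|VP_r(Z)b\|^2\le(1+o(1))\,m\,(m\tau_2)^{r+1}N_r. \tag{C3}
$$

*Proof of (C2).* Iterating (A2) with $g=P_r(Z)b$ gives

$$
\mathbb E[Vg\mid w]=\sum_{i=0}^r\mathbb E\big[\operatorname{tr}D^iP_r(Z)\big]\,\Sigma^{i+1}w.
$$

By (C1), the $i$-th coefficient is $\operatorname{tr}(D^iF_r)(0)$, which vanishes for $i<r$. For $i=r$, the product rule assigns the $r$ derivatives to the $r$ factors of $M$ in all possible orders. Since $D_{ij}M_{kl}=\mathbb E\,\Gamma_{ij}\Gamma_{kl}$, the sum is $N_r$.

*Proof of (C3).* We first show that

$$
\mathbb E\|P_r(Z)\|_F^2\le(1+o(1))\,N_r\,(m\tau_2)^r. \tag{C4}
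$$

This is immediate for $r=0$, so let $r\ge1$. Put $\Delta_k=U_kT_k^{-1}-1$. This operator has mean zero. It equals the derivative in the direction $\zeta_k$, plus terms that lower the degree by at least two.

Expanding $\prod_k(1+\Delta_k)$ gives the Hoeffding decomposition [20]

$$
P_r(Z)=\sum_{1\le|J|\le r}Y_J,\qquad Y_J=\Big(\prod_{k\in J}\Delta_k\,F_r\Big)(0),
$$

where $J$ ranges over subsets of $\{1,\dots,m\}$. The terms are mutually orthogonal.

For $|J|=r$, the term $Y_J$ is the sum of the products of the matrices $\zeta_k$, $k\in J$, in all orders. By (A4), these terms contribute

$$
\sum_{|J|=r}r!\,N_r\prod_{k\in J}\lambda_k^2\le N_r\,(\operatorname{tr}\Sigma^2)^r.
$$

Now let $|J|=p<r$. Each $\Delta_k$ is a linear combination of $1$ and the operators $U_kT_k^j$ for $0\le j\le r$, with bounded coefficients that sum to zero. The operator $U_kT_k^j$ shifts the argument by $\zeta_k$ and by $j$ independent copies of it, and then averages over the copies.

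Expand the $r$-th power of the total shift into words in these matrices. For each $k\in J$, words with no letter of index $k$ cancel, because the coefficients sum to zero. Thus $Y_J$ is a combination, with bounded coefficients, of boundedly many conditional expectations of words. Each word has length $r$ and at least $p$ distinct letters, and distinct letters are independent.

In such a word, expand every letter as $\lambda(\xi\xi^\top-I)$. Consider a term that retains $r'\ge1$ rank-one factors, involving $p'$ distinct vectors. Then $p'\ge p-(r-r')$. Up to a bounded factor, its Frobenius norm is

$$
|\xi^{(1)}|\,|\xi^{(r')}|\prod_{i<r'}|\xi^{(i)}\cdot\xi^{(i+1)}|.
$$

At least $p'-1$ of the inner products join independent vectors and are $O(\sqrt s)$. The others are $O(s)$. The mean square of the term is therefore at most $c\,s^{2r'-p'+1}\le c\,s^{2r-p+1}$. The term with $r'=0$ obeys the same final bound, since $\|I\|_F^2=s$.

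By Jensen's inequality, $\mathbb E\|Y_J\|_F^2\le c\,s^{2r-p+1}$. All sets of size $p$ together contribute at most

$$
c\,m^ps^{2r-p+1}=c\,\delta^{r-p}\,m^rs^{r+1}.
$$

This is $o(m^rN_r)$ by (A3), which proves (C4).

Finally, averaging over $w$ replaces $bb^\top$ by $V^\top\Sigma^2V$. Therefore

$$
\mathbb E\|VP_r(Z)b\|^2\le\mathbb E\big[\|C\|_{\rm op}\,\|V^\top\Sigma^2V\|_{\rm op}\,\|P_r(Z)\|_F^2\big].
$$

By (G1), the product of the two operator norms is $m\operatorname{tr}\Sigma^2\,(1+O(\sqrt\delta))$. Applying (G3) to each entry shows that the $L^2$ norm of $\|P_r(Z)\|_F^2$ is at most $c$ times its mean. Cauchy–Schwarz and (C4) now give (C3). ∎

### 2. The optimal combination

**Proposition 10.** *Fix $1\le\ell\le d$, and suppose $K/K_\ell\to\kappa\in(0,\infty]$. Then there are $s$-local rules with*

$$
\frac1m\,\mathbb E\|w-y\|^2\le\varepsilon_\ell+\frac{\omega_\ell}{1+\kappa}+o(1).
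$$

*Proof.* Let $t=\kappa/(1+\kappa)$, with $t=1$ if $\kappa=\infty$. Define

$$
\Psi(\lambda)=\sum_{k<\ell}(\pi_k,1)\,\pi_k(\lambda)+t\,(\pi_\ell,1)\,\pi_\ell(\lambda)=\sum_{i=1}^\ell\gamma_i\lambda^i.
$$

Its leading coefficient satisfies $\gamma_\ell^2=t^2\omega_\ell/h_\ell>0$. Give each compartment the weights

$$
g=\frac sK\sum_{i=1}^\ell\frac{\gamma_i}{N_{i-1}}\,P_{i-1}(C-mI)\,b. \tag{C5}
$$

This rule is $s$-local, since $b$ and $C$ are almost sure limits of time averages of products of rates seen by the compartment. Its weights have all moments.

By (C2), $\mathbb E[y\mid w]=\Psi(\Sigma)w$. The squared bias therefore satisfies

$$
\frac1m\,\mathbb E\|w-\Psi(\Sigma)w\|^2\to\int(1-\Psi)^2\lambda\,d\nu=\varepsilon_\ell+(1-t)^2\omega_\ell.
$$

The mean conditional variance is at most $(K/s)\,\mathbb E\|Vg\|^2$. Apply the triangle inequality in $L^2$ and (C3). Since $(m\tau_2)^i/N_{i-1}\asymp\delta^{-i}$, the term $i=\ell$ dominates. After division by $m$, the variance is at most

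$$
(1+o(1))\,\gamma_\ell^2\,\frac{s\,(m\tau_2)^\ell}{K\,N_{\ell-1}}=(1+o(1))\,t^2\omega_\ell\,\frac{K_\ell}{K}.
$$

The result follows from $(1-t)^2+t^2/\kappa=1/(1+\kappa)$. ∎

## Appendix D: Proofs of the main statements

**Theorem 1.** Take any sequence $K=K(m)$. It suffices to prove (4) along subsequences on which every ratio $K/K_\ell$ has a limit $\kappa_\ell\in[0,\infty]$. Since $\sum_\ell\omega_\ell=1$, dominated convergence applies to the series. By (3), we must show that

$$
1-a_{\rm loc}^2\to\sum_{\ell=1}^d\frac{\omega_\ell}{1+\kappa_\ell}. \tag{D1}
$$

If every $\kappa_\ell$ is infinite, Proposition 10 gives $\limsup(1-a_{\rm loc}^2)\le\inf_\ell\varepsilon_\ell=0$, as required.

Otherwise, let $\ell$ be the first index with $\kappa_\ell<\infty$. By (A3), $\kappa_i=0$ for all $i>\ell$. The right side of (D1) is then $\varepsilon_\ell+\omega_\ell/(1+\kappa_\ell)$. Appendix A.2 and Proposition 8 give this value as a lower bound, because the error is nonnegative on the exceptional set of $w$.

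If $\kappa_\ell>0$, Proposition 10 gives the matching upper bound. If $\kappa_\ell=0$, the value is $\varepsilon_{\ell-1}$. It is attained by Proposition 10 at index $\ell-1$, or by zero weights if $\ell=1$.

Since the sequence $K(m)$ was arbitrary, the convergence is uniform in $K$. ∎

**Corollary 2.** Subtract (5) from (4), and use $K_2\asymp m^2/s$. When $d\ge2$ we have $\omega_2>0$, and hence $\omega_1<1$. ∎

**Corollary 3.** (a) The series in (4) increases with $K$. For $K\sim\kappa K_\ell$, the error tends to $\varepsilon_\ell+\omega_\ell/(1+\kappa)$, which is strictly decreasing in $\kappa$. Setting it equal to $\varepsilon$ gives (6). Rounding to a multiple of $s$ is harmless because $K_\ell/s\to\infty$.

(b) All $\omega_\ell$ are positive, so the series tends to one exactly when $K/K_\ell\to\infty$ for every $\ell$. Since $K_\ell\asymp s\,(m/s)^\ell$, this is the stated condition.

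(c) For $\chi\ge2$, let $d\nu=d\lambda/(\lambda^2\ln\chi)$ on $[\lambda_-,\chi\lambda_-]$, where $\lambda_-=(1-1/\chi)/\ln\chi$. This is a probability measure with mean one. Rescaling $\lambda=\chi\lambda_-t$ gives

$$
1-\varepsilon_\ell=\frac1{\ln\chi}\,\max_{\deg p<\ell}\frac{\big(\int_{1/\chi}^1p(t)\,dt\big)^2}{\int_{1/\chi}^1t\,p(t)^2\,dt}.
$$

The numerator is at most $\max_{[0,1]}p^2$, and the denominator is at least $\int_{1/2}^1t\,p^2\,dt$. By equivalence of norms in finite dimension, the maximum is bounded by a constant $c_\ell$ independent of $\chi$.

For $s=1$ and $K\le m^\ell$, Theorem 1 gives $\limsup a_{\rm loc}^2\le1-\varepsilon_\ell\le c_\ell/\ln\chi$. Choose $\chi$ large. ∎

**Corollary 4.** The rates are functions of the linear drives, so Appendix A.2 still applies. Rescale the weights by the constant that minimizes the mean-square error. Then

$$
1-a^2=\frac{\mathbb E(r^{\rm ip}-r^{\rm ct})^2}{\mathbb E(r^{\rm ip})^2},
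$$

and the denominator tends to $\mathbb E\,\phi(z)^2$.

Define $\varphi(t)=\mathbb E[z\,\phi(\sqrt t\,z)]/\sqrt t$, which is bounded and continuous for $t>0$. The orthogonal projection of $\phi(v\cdot x/\sqrt m)$ onto linear functions of $x$ is $\varphi(\|v\|^2/m)\,v\cdot x/\sqrt m$. Projection does not increase the error, so

$$
\mathbb E(r^{\rm ip}-r^{\rm ct})^2\ge\frac1m\,\mathbb E\Big\|\varphi(\|w\|^2/m)\,w-\sum_jG_j\,\varphi(\|v_j\|^2/m)\,v_j\Big\|^2.
$$

If $\varphi(1)=0$, there is nothing to prove. Otherwise $\varphi(\|w\|^2/m)\to\varphi(1)\ne0$ in probability.

Replace each $G_j$ by its conditional mean given the wiring, and note that $\|v_j\|^2$ is a diagonal entry of its compartment's matrix $C$. For fixed $w$, the sum divided by $\varphi(\|w\|^2/m)$ then has the form (A1). Proposition 8, applied along subsequences as in the proof of Theorem 1, bounds the right side below by

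$$
\varphi(1)^2\sum_{\ell=1}^d\omega_\ell\frac{K_\ell}{K+K_\ell}-o(1).\qquad∎
$$
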